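# COMPRESSIVE TARGET DETECTION IS EQUIVALENT TO DETECTION IN WHITE NOISE: ARBITRARY TARGETS, BACKGROUNDS AND SIGNAL STRENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the optimal performance of target detection from $K$ Gaussian projections as $K$ grows. For every decision problem, the projections are worth exactly as much as the uncompressed spectrum observed in white noise of an explicit, signal-dependent level. The joint distribution of target, strength and background is arbitrary, and the convergence is uniform in the number of spectral bands and the size of the dictionary. We assume only that the signal-to-noise ratio per measurement is bounded and that the sensor noise power is slightly uncertain. The second assumption cannot be dropped.

**Index Terms**— Target detection, False discovery rate, Incoherent projections, Compressive sensing, Equivalence of experiments

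## 1. COMPRESSIVE TARGET DETECTION

A compressive spectral imager records a few projections of the spectrum at each pixel. Often the user does not need the spectrum itself, only a decision about whether some material is present. The basic design question is how much detection performance the compression costs.

Krishnamurthy, Raginsky and Willett [1, 2] posed this question for targets of unequal probabilities and strengths in a colored background. They bounded the positive false discovery rate (pFDR) of one detector, assuming a weak Gaussian background. Their bound depends on the least likely target, the weakest pixel and the closest pair of spectra, and it has no converse.

Here we find the limiting performance of the optimal detector. The background may be strong, non-Gaussian and dependent on the target. The strengths may be unknown, and the dictionary may be infinite.

### 1.1. Previous investigations

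The guarantees in [1–4] rest on preservation of pairwise distances, so they deteriorate as the dictionary grows. For Gaussian backgrounds, random matrix theory shows that projection acts like additional white noise [5, 6]. For signals with independent entries, this idea is the decoupling principle of Guo and Verdú [7]. The associated replica formula for the mutual information was proved in [8, 9] and extended to multilayer models and rotationally invariant matrix priors in [10, 11]. For sparse signals, detection boundaries in regression and in white noise were compared in [12].

A mutual information formula has error $o(K)$, while the presence of a target is a single bit. Such formulas therefore do not determine detection performance. Our contribution is an equivalence with error $o(1)$, for an arbitrary prior and an arbitrary label. We know of no earlier result of this generality.

The proof uses a replica-type formula as a tool. We derive it with the adaptive interpolation and Hamilton–Jacobi ideas of [13, 14]. Controlling a posterior covariance through Gaussian observations is borrowed from stochastic localization [15]. That noise uncertainty disables energy detection is known from [12, 16].

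## 2. PROBLEM SETUP

At one pixel we observe

$$y=AX+\sigma w, \tag{1}$$

where

- $X\in\mathbb R^N$ is the spectrum, including its background;
- $A\in\mathbb R^{K\times N}$ is known and has i.i.d. $\mathcal N(0,1)$ entries;
- $w\sim\mathcal N(0,I)$ is sensor noise, whose power $\sigma^2$ is not observed;
- $L\in\{1,\dots,m\}$ is the label to be inferred. For one target against all others, $m=2$ whatever the size of the dictionary.

The triple $\theta=(X,\sigma^2,L)$ has a known law, and $\theta,A,w$ are independent. A target $f$ of strength $\alpha$ in a background $b$, measured by a matrix with $\mathcal N(0,1/K)$ entries, corresponds to $X=(\alpha f+b)/\sqrt K$. We assume the following for some constant $\rho$.

**(A1)** $\sigma^2\ge1$ and $\sigma^2+\|X\|^2\le\rho$.

**(A2)** For every $\varepsilon>0$, the law of $\theta^\varepsilon=(X,\sigma^2+\varepsilon,L)$ is within $\rho\varepsilon$ of the law of $\theta$ in total variation.

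For example, (A2) holds for large enough $\rho$ if $\sigma^2$ is independent of $(X,L)$ and uniform on a fixed interval, however short.

## 3. EQUIVALENCE WITH DIRECT OBSERVATION

Let $Z_t=tX+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^N$. Thus $Z_t/t$ is the uncompressed spectrum in white noise of variance $1/t$. Define

$$i(x,t)=\mathrm{KL}\big(P_{Z_t\mid X=x}\,\big\|\,P_{Z_t}\big),\qquad g(\theta,t)=i(X,t)+\tfrac12\sigma^2t,$$

$$G(\theta,k)=\min_{t>0}\Big\{g(\theta,t)-\frac k2\log\frac tK\Big\}. \tag{2}$$

Let $T(\theta,k)$ be the largest minimizer in (2). By identity (6) of the appendix, it satisfies

$$\frac kT=\sigma^2+\mathbb E\Big[\big\|X-\mathbb E[X\mid Z_t]\big\|^2\,\Big|\,X\Big]_{t=T},\qquad\text{so}\qquad \frac k{5\rho}\le T\le k. \tag{3}$$

The effective noise is the sensor noise plus the part of this particular spectrum that remains unresolved.

To keep the fine digits of $T$ from carrying information, we blur it slightly. Put $\Delta=K/\log K$ and $\hat T=T(\theta,K)-\Delta\xi$, with $\xi$ independent and uniform on $[0,1]$. The *direct observation* is the pair

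$$\big(\hat T,\ Z_{\hat T}\big). \tag{4}$$

A *loss* is a $[0,1]$-valued function of the label and of an action from a finite set. Let $\mathcal R_{\rm comp}(A)$ be the least expected loss attainable from (1) with the matrix $A$. Let $\mathcal R_{\rm dir}$ be the least attainable from (4). Our main result follows.

**Theorem 1:** *Fix $\rho$ and $m$. There is a sequence $\epsilon_K\to0$ such that, for every $N$ and every law of $\theta$ satisfying (A1) and (A2),*

$$\mathbb E_A\ \sup_{\rm losses}\ \big|\mathcal R_{\rm comp}(A)-\mathcal R_{\rm dir}\big|\le\epsilon_K. \tag{5}$$

The proof is in the appendix. It trades projections for white-noise observation time, one at a time. There are $K$ trades, so each must be accurate to $o(1/K)$ on average. At that accuracy, a projection carries only a linear statistic and an energy statistic. White noise reproduces the first, and (A2) makes the second redundant.

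Now take i.i.d. pixels that share one matrix $A$, and test a null hypothesis $\mathcal H_0$ at each with a common, possibly randomized, rule. Call $(a_0,a_1)$, where $a_l=\mathbb P(\text{reject},\mathcal H_l)$, the operating point of the rule. By [17], its pFDR is $a_0/(a_0+a_1)$.

**Corollary 1:** *The sets of operating points attainable from (1) and from (4) are at expected Hausdorff distance at most $2\epsilon_K$.*

Indeed, both sets are convex. Their support functions in a unit direction $(z_0,z_1)$ equal $1-2\mathcal R$ for the loss $(1-z_l\mathbb I_{\rm reject})/2$. So the two systems have the same tradeoff between discoveries and pFDR whenever the rejection rate is bounded away from zero. If the strengths are known, as in [1], one applies the theorem conditionally on $\alpha$.

## 4. EXAMPLES

### 4.1. Nonequiprobable targets

Suppose the spectrum $x$ has prior probability $p>0$, so that $0\le i(x,t)\le\log(1/p)$. Put $s=\sigma^2T/K\le1$. Comparing $t=T$ with $t=K/\sigma^2$ in (2) gives $\frac K2(s-1-\log s)\le\log(1/p)$. Hence

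$$\frac K{\sigma^2}\Big(1-2\sqrt{\frac{\log(1/p)}K}\Big)\le T\le\frac K{\sigma^2}.$$

The SNR lost to compression is thus controlled by each target's own probability. The smallest prior probability and the smallest distance in the dictionary play no role.

### 4.2. Strong backgrounds

By (3), $\hat T\ge K/(6\rho)$ for large $K$. So for any background and dictionary allowed by (A1), compressive detection is asymptotically at least as good as detection from $\alpha f+b$ in white noise of variance $6\rho$. The background covariance may have eigenvalues of order $K$, whereas [1] requires order $K/N$.

### 4.3. Exactly known noise power

Let $\sigma=1$. According to the value of $L$, let $X$ be uniform on the sphere of squared radius $1$ or $1+K^{-1/4}$. Then $\|y\|^2/K$ identifies $L$ with high probability.

As $N\to\infty$ with $K$ fixed, $Z_t$ becomes pure noise and $T\to K/(1+\|X\|^2)$. The two values of $T$ differ by $o(\Delta)$, so (4) is useless. Thus (5) fails without (A2).

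One direction survives. A detector can always add noise whose power is uniform on $[0,\varepsilon]$, and then attains the direct performance of that perturbed model.

## 5. CONCLUSION

Gaussian compression affects target detection only through one effective noise level per spectrum, given by (2). Questions about optimal compressive detection thereby become questions about detection in white noise. The theorem has additive error with no explicit rate, so it does not give error exponents. It also makes no claim about the computational cost of the optimal detector.

## APPENDIX

**Proof of Theorem 1:** Let $\pi\in\mathbb R^m$ be the posterior law of $L$. Minus the optimal risk is $\mathbb E\varphi(\pi)$ for a convex, $\sqrt m$-Lipschitz function $\varphi$. These functions form a totally bounded family on the simplex. After mollifying and adding a small quadratic, it suffices to treat one fixed $\varphi$ with $cI\preceq\nabla^2\varphi\preceq CI$ and bounded third derivatives.

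Call $\mathbb E\varphi(\pi)$ the *value* of an observation. It is the optimal payoff of a bounded decision problem. It therefore decreases under data processing and is Lipschitz in total variation.

Enlarge $\rho$ so that (A1) holds for $\theta^\varepsilon$ for all $\varepsilon\le1$. Constants and $o(\cdot)$ terms may depend on $\rho,m,\varphi$ and on the fixed $\varepsilon$ of Step 6, but not on $N$ or the prior. Steps 1–5 use only (A1).

Matrices and tensors carry the Frobenius norm. We write $\|\cdot\|_*$ for the $L^{\log K}$ norm, and call a quantity *negligible* if it decays faster than every power of $K$. If $\|Y\|_*=o(1)$, then $|Y|=o(1)$ outside an event of negligible probability. Conditioning on an event of probability at least $1/K$ increases $\|\cdot\|_*$ by a factor of at most $e$.

### Step 1. Interpolation

Let $D=D_{k,t}$ consist of $k$ projections $(a_j,y_j)$ and the path $(Z_\tau)_{\tau\le t}$. Let $J(k,t)$ be its value, averaged over the rows $a_j$. Let $\hat x$ and $\Sigma$ be the posterior mean and covariance of $X$, and put

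$$u=X-\hat x,\qquad v=\sigma^2+\|u\|^2,\qquad U=e_L-\pi,\qquad \Gamma=\mathbb E[Uu^T\mid D],$$

$$H(k,t)=\log\frac{dP_{D\mid\theta}}{dP_D}+\frac{t\sigma^2}2+\frac k2\log\sigma^2 .$$

Here $e_L$ is a standard basis vector, and $\mathbb E[H(0,t)\mid\theta]=g(\theta,t)$. Girsanov's theorem gives the pathwise identity (see [18])

$$H(k,t')-H(k,t)=\frac12\int_t^{t'}v_\tau\,d\tau+\int_t^{t'}\langle u_\tau,dB_\tau\rangle. \tag{6}$$

**Lemma 1:** *Let $k\le2K$ and $t\le8K$.*

*(i) The function $\bar H(\theta;k,t)=\mathbb E[H(k,t)\mid\theta]$ is $C$-Lipschitz in $(k,t)$. Given $\theta$, we have $\|H-\bar H\|_*\le C\sqrt K\log^2K$.*

*(ii) Let $H^{\mathcal A}$ be defined from the prior conditioned on $\theta\in\mathcal A$. Under that prior, $\|H^{\mathcal A}-H\|_*\le\log(1/\mathbb P(\mathcal A))+C\log K$.*

*Proof.* Given $\theta$, the data consist of $O(K)$ independent blocks: single projections, and increments of $Z$ over intervals of length at most one. Deleting a block changes the log-likelihood ratio by

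$$Y=\log\frac{p(\text{block}\mid\theta)}{p(\text{block}\mid\text{rest})}.$$

We have $\mathbb E[e^{-Y}\mid\theta]\le1$. By Jensen's inequality, $Y$ is at most the average of $\log[p(\text{block}\mid\theta)/p(\text{block}\mid\theta')]$ over the posterior of $\theta'$ given the rest. These terms are uniformly subexponential, so $\|Y\|_{L^q}\le Cq$ for all $q\ge1$. This gives the Lipschitz bound, and bounds the Doob martingale differences of $H$ by $Cq$ in $L^q$. Burkholder's inequality then proves (i).

For (ii), $H^{\mathcal A}-H=\log[\mathbb P(\mathcal A)/\mathbb P(\mathcal A\mid D)]$. This is at least $\log\mathbb P(\mathcal A)$, and it exceeds $z$ with conditional probability at most $e^{-z}$. ∎

**Lemma 2:** *Let $t\ge W\ge1$ and $\sqrt{(\log K)/W}\le\zeta\le C$. Suppose that, for a constant $V_0$, the increments of $H(k,\cdot)$ over $[t-W,t]$ and $[t+1,t+1+W]$ are both within $\zeta W$ of $V_0W/2$ in $\|\cdot\|_*$. Put*

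$$\Omega=\|\Sigma_t\|^2+\frac1W\int_{t-W}^t\|\hat x_t-\hat x_\tau\|^2d\tau .$$

*Then $\|\Omega\|_*\le C\zeta$ and $\|v_t-V_0\|_*\le C\sqrt\zeta$.*

*Proof.* Let $v^-$ and $v^+$ be the averages of $v_\tau$ over the two intervals. By (6), $\|v^\pm-V_0\|_*\le C\zeta$. Since past means are $D$-measurable,

$$\mathbb E[v^-\mid D]=\mathbb E[v_t\mid D]+\frac1W\int_{t-W}^t\|\hat x_t-\hat x_\tau\|^2d\tau .$$

Given $D$, the best linear estimate of $X$ from $Z_{t+1}-Z_t$ has error $\operatorname{tr}\Sigma(I+\Sigma)^{-1}$. Hence

$$\mathbb E[v^+\mid D]\le\mathbb E[v_t\mid D]-\|\Sigma_t\|^2/(1+\rho).$$

Subtracting gives $\Omega\le C\,\mathbb E[v^--v^+\mid D]$. Finally, $|v_t-v^-|\le C\sqrt\Omega$. ∎

### Step 2. The law of a new projection

Fix $D$ and $V\in[1,5\rho]$, and normalize a new projection by $r=(y-\langle a,\hat x\rangle)/\sqrt V$. Given $\theta$, the vector $(a,r)$ is centered Gaussian with covariance $I+S$, where

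$$S=\begin{pmatrix}0&u/\sqrt V\\u^T/\sqrt V&\beta\end{pmatrix},\qquad\beta=\frac vV-1.$$

Suppose $|\beta|\le c$ for a small constant $c$. Since $\sigma^2\ge1$, we then have $\|u\|^2/V\le\varrho$ for a constant $\varrho<1$, and $\|S\|_{\rm op}<1$. Let $\lambda_\theta$ be the density of $(a,r)$ with respect to the standard Gaussian law $Q$. For two such parameters, a Gaussian integral gives

$$\mathbb E_Q\lambda_\theta\lambda_{\theta'}=\det(I-SS')^{-1/2}=\big((1-q)^2-\beta\beta'\big)^{-1/2},\qquad q=\frac{\langle u,u'\rangle}V. \tag{7}$$

The Hermite generating function of $\lambda_\theta$ is $\exp(z^TSz/2)$. So $\lambda_\theta$ has no odd components, and its component of degree $2d$ is homogeneous of degree $d$ in $S$.

Let $P$ be the law of $(a,r)$ given $D$. Then

$$\mathrm{KL}(P\|Q)\le C\big(\|\Sigma\|+\mathbb E[\,|v-V|\mid D]\big). \tag{8}$$

To see this, split the posterior according to whether $|\beta|\le c$, and use convexity. Every single $\theta$ has divergence at most $C$, so Markov's inequality handles the part with $|\beta|>c$. If that part has mass above $1/2$, it handles both parts. Otherwise bound the divergence of the remaining part by its $\chi^2$ divergence, using (7) and $\mathbb E\langle u,u'\rangle^2=\|\Sigma\|^2$ for independent posterior samples.

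### Step 3. The information density

Put $\psi(s)=-(1+\log s)/2$, so that $\frac12\log V=\min_s\{sV/2+\psi(s)\}$, attained at $s=1/V$. Define

$$F(\theta;k,t)=\min_{s>0}\{g(\theta,t+ks)+k\psi(s)\}.$$

The minimum is attained with $s\le1$, because $\partial_tg\ge1/2$. The difference $F(\theta;k,0)-G(\theta,k)$ depends only on $k$ and $K$.

Call $\theta$ *regular* if, on $[0,8K]$, the function $g(\theta,\cdot)$ is within $CK^{3/4}$ of a concave $C^1$ function $\bar g$ with $1\le2\bar g'\le\rho$.

**Lemma 3:** *The parameter $\theta$ is regular outside a set of negligible probability. For $k\le2K$ and $t\le3K$,*

$$\|H(k,t)-F(\theta;k,t)\|_*\le CK^{31/32}.$$

*Proof.* Round $\bar H(\theta;\cdot,\cdot)$ to multiples of $K^{3/4}$ on a grid of mesh about $K^{3/4}$. This divides the parameters into at most $\exp(C\sqrt K\log K)$ classes. Classes of probability below $\exp(-K^{2/3})$ have total probability at most $e^{-\sqrt K}$, and their contribution to $\|\cdot\|_*$ is negligible.

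Condition on any other class $\mathcal A$, and put $I(k,t)=\mathbb EH^{\mathcal A}(k,t)$. By Lemma 1, both $H$ and $H^{\mathcal A}$ are within $CK^{3/4}$ of $I$ in $\|\cdot\|_*$. Also $|\bar H-I|\le CK^{3/4}$ throughout $\mathcal A$.

By (6), $\partial_tI=V(k,t)/2$, where $V(k,t)=\mathbb Ev\in[1,\rho]$ is continuous and nonincreasing in $t$. This proves regularity, with $\bar g=I(0,\cdot)$. It remains to show that

$$I(k,t)=\min_s\{I(0,t+ks)+k\psi(s)\}+O(K^{31/32}). \tag{9}$$

Taking $V=V(k,t)$ in Step 2, we have

$$I(k+1,t)-I(k,t)=\tfrac12\log V(k,t)-d(k,t),\qquad d(k,t)=\mathbb E\,\mathrm{KL}(P\|Q)\in[0,C].$$

For $W\le t\le6K$, apply Lemma 2 with $W=K^{7/8}$, $V_0=V(k,t)$ and

$$\zeta=CK^{-1/8}+V(k,t-W)-V(k,t+1+W).$$

By (8), $d\le C\sqrt\zeta$. Since $\int\zeta\,dt\le CK^{7/8}$, we get $\int_0^{6K}d(k,t)\,dt\le CK^{15/16}$.

Let $t_k$ be uniform on $[t,t+W']$, where $W'=K^{31/32}$, and set $t_j=t_{j+1}+s_j$ for $j<k$. For a constant choice $s_j=s\le1$,

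$$I(j+1,t_{j+1})\le I(j,t_j)+\psi(s)+V(j,t_{j+1})-V(j,t_{j+1}+1).$$

The last difference has mean at most $\rho/W'$. Summing over $j$ and using the Lipschitz property of $I$ proves the upper bound in (9).

For the choice $s_j=1/V(j,t_{j+1})$, concavity gives

$$I(j+1,t_{j+1})\ge I(j,t_j)+\psi(s_j)-d(j,t_{j+1}).$$

Each map $t_{j+1}\mapsto t_j$ expands distances, so every $t_j$ has density at most $1/W'$. The terms $d$ therefore have total mean at most $CK^{31/16}/W'$. Summing and using the convexity of $\psi$ proves the lower bound. ∎

### Step 4. What one projection reveals about the label

In this step all expectations are conditional on $D$. Put $V=\mathbb Ev$, and fix $b>1$ with $b^2\varrho<1$. Define

$$\gamma=\mathbb E\,Uv,\qquad\nu=\operatorname{Var}v,\qquad\mu_d=\|\mathbb E\,U\otimes u^{\otimes d}\|^2=\mathbb E\langle U,U'\rangle\langle u,u'\rangle^d,$$

$$\eta^2=\|\Gamma\|^2+\|\gamma\|^2+\|\Sigma\|^2+\nu^2,\qquad R^2=\nu\|\Sigma\|+\nu^2+\sum_{d\ge2}(d+1)\Big(\frac{b^2}V\Big)^d\mu_d .$$

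**Lemma 4:** *Suppose $\|\Sigma\|=o(1)$, and $|v-V|=o(1)$ almost surely under the posterior. Then (i)–(iii) hold with error $O(\eta R)+o(\eta^2)$.*

*(i) Observing $Z$ for a further time $s\le1$ raises the value by $\frac s2\operatorname{tr}(\nabla^2\varphi(\pi)\Gamma\Gamma^T)$.*

*(ii) One more projection raises it by $\frac1{2V}\operatorname{tr}(\nabla^2\varphi(\pi)\Gamma\Gamma^T)+\frac1{4V^2}\gamma^T\nabla^2\varphi(\pi)\gamma$.*

*(iii) After two more projections, with noises $w_1,w_2$, let $c_j$ be the posterior covariance of $e_L$ and $(w_j^2-1)/\sigma^2$. Then $\mathbb E\langle c_1,c_2\rangle=\|\gamma\|^2/V^4$.*

*Moreover, for fixed $d\ge1$ and $\tau>0$, and large $K$,*

$$\tau^d\mu_d\le2\cdot3^d\,d!\ \mathbb E\|\pi_{t+\tau}-\pi_t\|^2. \tag{10}$$

*Proof.* We have $\|\Gamma\|^2=\mu_1\le2\|\Sigma\|$ and

$$\mu_d\le2(\varrho V)^{d-2}\|\Sigma\|^2\qquad(d\ge2). \tag{11}$$

So $R\le C\eta=o(1)$.

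Let $\lambda_\theta$ be the density of the normalized new data with respect to the standard Gaussian law $Q$. In (i) these data are $\xi=(Z_{t+s}-Z_t-s\hat x)/\sqrt s$, and $\mathbb E_Q\lambda_\theta\lambda_{\theta'}=e^{s\langle u,u'\rangle}$. Put $p=\mathbb E_\theta\lambda_\theta$ and $n=\mathbb E_\theta U\lambda_\theta$. The new data have law $P=pQ$, and they change $\pi$ by $n/p$. The leading Hermite component of $n$ is

$$\ell=\sqrt s\,\Gamma\xi\ \ \text{in (i)},\qquad\ell=\sum_j\Big(\frac{r_j\Gamma a_j}{\sqrt V}+\frac{\gamma(r_j^2-1)}{2V}\Big)\ \ \text{in (ii), (iii)}.$$

*Remainders.* For $f$ with Hermite components $f_d$, put $\|f\|_{(b)}^2=\sum_db^d\|f_d\|_{L^2(Q)}^2$. By (7), for $j\in\{1,2\}$ projections the corresponding inner product of $\lambda_\theta$ and $\lambda_{\theta'}$ is

$$\big((1-b^2q)^2-b^2\beta\beta'\big)^{-j/2}=(1-b^2q)^{-j}+\tfrac j2b^2\beta\beta'+O\big(|q\beta\beta'|+(\beta\beta')^2\big).$$

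In (i) it is $e^{bs\langle u,u'\rangle}$. Integrate against $\langle U,U'\rangle$, and then against $1$. The terms linear in $q$ and $\beta\beta'$ give $\|\ell\|_{(b)}^2$ in the first case. They vanish in the second, since $\mathbb Eu=0$ and $\mathbb E\beta=0$. Hence

$$\|n-\ell\|_{(b)}\le CR,\qquad\|p-1\|_{(b)}\le C\eta .$$

Let $\mathcal D_j=(r_j-\partial_{r_j})^2$. This operator maps Hermite degree $d$ to degree $d+2$ with norm at most $d+2$. Hypercontractivity [19] states that $\|f_d\|_{L^\varsigma}\le(\varsigma-1)^{d/2}\|f_d\|_{L^2}$ for $\varsigma\ge2$. Taking $\varsigma=1+\sqrt b>2$ gives

$$\|f\|_{L^\varsigma(Q)}+\|\mathcal D_jf\|_{L^\varsigma(Q)}\le C\|f\|_{(b)}. \tag{12}$$

Differentiating the Gaussian likelihood twice in $y_j$ shows that $\lambda_\theta(w_j^2-1)/\sigma^2=\mathcal D_j\lambda_\theta/V$. Therefore

$$Vc_j=\frac{\mathcal D_jn}p-\frac{n\,\mathcal D_jp}{p^2}.$$

Define $c_j^0$ by the same formula with $(n,p)$ replaced by $(\ell,1)$. Explicitly,

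$$Vc_j^0=-\frac{2r_j\Gamma a_j}{\sqrt V}+\frac{\gamma(1-2r_j^2)}V .$$

*Division by $p$.* Let $\mathcal G$ be the event that $|p-1|\le1/2$ and all $|\mathcal D_j(p-1)|\le1$. On $\mathcal G$ we have $\|n/p-\ell\|\le2\|n-\ell\|+2\|\ell\|\,|p-1|$. Also, $\|c_j-c_j^0\|$ is at most $C(1+r_j^2)$ times

$$\|n-\ell\|+\|\mathcal D_j(n-\ell)\|+\big(\|\ell\|+\|\mathcal D_j\ell\|\big)\big(|p-1|+|\mathcal D_j(p-1)|\big).$$

Every fixed moment norm of $\ell$ and $\mathcal D_j\ell$ under $Q$ is $O(\eta)$. By (12) and Hölder's inequality, both errors have $L^2(P)$ norm $O(R+\eta^2)$ on $\mathcal G$.

By (12) again, $Q(\mathcal G^c)\le C\eta^\varsigma$. Then

$$P(\mathcal G^c)\le Q(\mathcal G^c)+\|p-1\|_{L^\varsigma}\,Q(\mathcal G^c)^{1-1/\varsigma}\le C\eta^\varsigma .$$

The variables $n/p,\ell,c_j,c_j^0$ have bounded moments of every order under $P$. Since $\varsigma>2$, Hölder's inequality gives

$$\|n/p-\ell\|_{L^2(P)}+\|c_j-c_j^0\|_{L^2(P)}\le CR+o(\eta).$$

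*Conclusion.* Since $\|p-1\|_{L^2(Q)}\le C\eta$, replacing $P$ by $Q$ in the second moments of $\ell$ and $c_j^0$ costs $O(\eta^3)$. As $\mathbb E_P[n/p]=0$, Taylor's theorem shows that the gain in value is $\frac12\mathbb E_Q\,\ell^T\nabla^2\varphi(\pi)\ell$, up to the stated error. This proves (i) and (ii). Under $Q$, the vectors $c_1^0$ and $c_2^0$ are independent with mean $-\gamma/V^2$, which proves (iii).

For (10), observe $Z$ for a further time $\tau$. Then $\|n_d\|_{L^2(Q)}^2=\tau^d\mu_d/d!$ and $\|p\|_{L^2(Q)}^2\le1+C_\tau\|\Sigma\|^2\le4$. Hypercontractivity gives $\mathbb E_P\|n_d\|^2\le2\cdot3^d\|n_d\|_{L^2(Q)}^2$. Now apply Cauchy–Schwarz to the identity $\|n_d\|_{L^2(Q)}^2=\mathbb E_P\langle n/p,n_d\rangle$. ∎

### Step 5. Trading projections for observation time

We first record a crude trade that holds for every prior satisfying (A1). For a new projection put $Y=(y-\langle a,\hat x\rangle)\Gamma a$. Given $D$, we have $\mathbb E\langle U,Y\rangle=\|\Gamma\|^2$ and $\mathbb E\|Y\|^2\le C\|\Gamma\|^2$. So, by Cauchy–Schwarz, $\pi$ moves by at least $c\|\Gamma\|^2$ in mean square.

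The filtering equation $d\pi=\Gamma(dZ-\hat x\,dt)$ gives $\partial_tJ\le C\,\mathbb E\|\Gamma\|^2$. By strong convexity, for some $c_0\in(0,1]$,

$$J(k+1,t)-J(k,t)\ge c\,\mathbb E\|\Gamma\|^2\ge c_0\,\partial_tJ(k,t). \tag{13}$$

Set $J(k,t)=J(k,0)$ for $t<0$, and convolve in $t$ with a smooth bump supported on $[0,K^{2/3}]$. The result $\tilde J$ satisfies $\tilde J(k+1,t)\ge\tilde J(k,t+c_0)-CK^{-4/3}$. Iterating, for $cK\le j\le2K$,

$$J(k+j,0)\ge J(k,c_0j/2)-o(1). \tag{14}$$

Next, comparing minimizers in (2) gives, for $h>0$,

$$\log\frac{T(\theta,k)}K\le\frac2h\big[G(\theta,k)-G(\theta,k+h)\big]\le\log\frac{T(\theta,k+h)}K. \tag{15}$$

Put $\omega=(\log K)^{-1/3}$. Let $\Xi$ be an independent variable with density $f(z)=30z^2(1-z)^2$ on $[0,1]$.

**Lemma 5:** *Let $K_1,K_2\in[K/2,2K]$ be integers with $K_2-K_1\ge cK$. Let $\mathcal A$ be a set of regular parameters with $\mathbb P(\mathcal A)\ge1/K$. Suppose that $G(\cdot,k)$ varies by at most $C\omega K$ on $\mathcal A$ for each $k\in[K_1,K_2]$. Compute $J$ under the prior conditioned on $\mathcal A$, and $J^\delta$ likewise with noise power $\sigma^2+\delta\Xi$. Then, for a sequence $\delta\to0$ that does not depend on the prior or on $\mathcal A$,*

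$$J(K_2,0)\ge J\big(0,\ \sup\nolimits_{\mathcal A}T(\theta,K_1)\big)-o(1), \tag{16}$$

$$J^\delta(K_1,0)\le J\big(0,\ \inf\nolimits_{\mathcal A}T(\theta,K_2)-\Delta\big)+o(1). \tag{17}$$

*Proof.* **A family of lines.** Take the concave function $\bar g$ of one member of $\mathcal A$. For real $\kappa\in[K_1,K_2]$, let $\bar t(\kappa)$ be the largest minimizer of $\bar g(t)-\frac\kappa2\log t$. Then $s(\kappa)=\bar t(\kappa)/\kappa=1/(2\bar g'(\bar t(\kappa)))$ is nondecreasing and lies in $[1/\rho,1]$.

Apply (15) to both $g$ and $\bar g$, with $h=\sqrt\omega K$. Uniformly on $\mathcal A$, and for arguments in $[K_1,K_2]$,

$$\bar t(\kappa-h)-o(K)\le T(\theta,\kappa)\le\bar t(\kappa+h)+o(K).$$

Also $\int[\bar t(\kappa+h)-\bar t(\kappa-h)]\,d\kappa\le4hK$. So outside a set of $\kappa$ of measure $o(K)$, we have $\bar t(\kappa)=T(\theta,\kappa)+o(K)$ for all $\theta\in\mathcal A$. Let $\mathcal K$ consist of the nonexceptional $\kappa$ in the middle third of $[K_1,K_2]$. Since $\bar t$ increases at rate at least $1/\rho$,

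$$\sup\nolimits_{\mathcal A}T(\theta,K_1)\le\bar t(\kappa)\le\inf\nolimits_{\mathcal A}T(\theta,K_2)-\Delta\qquad(\kappa\in\mathcal K). \tag{18}$$

We follow the line $t_k=s(\kappa)(\kappa-k)$ for $0\le k\le k_1$. For (16) take $k_1=\lfloor\kappa-c_0(K_2-K_1)/7\rfloor$, and for (17) take $k_1=K_1$. In both cases $t_k\ge cK$. Until further notice $\delta$ is any sequence tending to zero, possibly $\delta=0$.

**The posterior along a line.** Convexity of $\psi$ gives

$$F(\theta;k,t)+(\kappa-k)\,\psi\Big(\frac t{\kappa-k}\Big)\ge F(\theta;\kappa,0).$$

At $t=t_k$ this is an equality up to $o(K)$, because $\bar t(\kappa)=T(\theta,\kappa)+o(K)$. Hence, for $|z|\le t_k/2$,

$$F(\theta;k,t_k+z)-F(\theta;k,t_k)\ge\frac z{2s}-\frac{Cz^2}K-o(K).$$

By regularity, $F(\theta;k,\cdot)$ is within $o(K)$ of a concave function. The same inequality at $-z$ therefore gives a matching upper bound.

By Lemmas 1 and 3, in the model with noise power $\sigma^2+\delta\Xi$ we have $\|H^{\mathcal A}-F\|_*\le CK^{31/32}+C\delta K=o(K)$. Choose $W=o(K)$, with $W\ge K^{3/4}$, so that all these $o(K)$ errors are $o(W)$. Lemma 2 then shows that, at $(k,t_{k+1})$,

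$$\Omega=o(1),\qquad|v-1/s|=o(1), \tag{19}$$

outside an event of negligible probability.

Discard the data for which the posterior probability of that event exceeds the square root of its total probability. Condition each remaining posterior on (19). All variables in Lemma 4 have bounded moments of every order, so this changes each of its expectations by a negligible amount on average. We may therefore use Lemma 4, with $V=1/s+o(1)$.

**Summing the errors.** Let $k_0\to\infty$ with $k_0\le\sqrt K$. For a quantity $Y$ evaluated at $(k,t_{k+1})$, write

$$[Y]=\frac1{|\mathcal K|}\int_{\mathcal K}\ \sum_{k_0\le k<k_1}\mathbb EY\ d\kappa .$$

The map $\kappa\mapsto t_{k+1}$ increases at rate at least $1/\rho$. So if $0\le\mathbb EY\le y(k,t)$, then

$$[Y]\le C\sup_k\int y(k,t)\,dt. \tag{20}$$

The linear estimate in the proof of Lemma 2 gives $\mathbb E\|\Sigma_t\|^2\le(1+\rho)(\mathbb Ev_t-\mathbb Ev_{t+1})$. Hence $[\|\Sigma\|^2]\le C$.

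Since $\pi_t$ is a martingale in the simplex, $\int\mathbb E\|\pi_{t+\tau}-\pi_t\|^2dt\le\tau$. By (10) and (20), $[\mu_d]\le C_d\tau^{1-d}+o(1)$ for every fixed $\tau$. Taking $d=1$ gives $[\|\Gamma\|^2]\le C$. Letting $\tau\to\infty$ gives $[\mu_d]=o(1)$ for each $d\ge2$.

To bound $\nu$, put $\mathcal E=\sigma^2+\|X\|^2$, so that $v=\mathcal E-2\langle X,\hat x_t\rangle+\|\hat x_t\|^2$. For $\tau\in[t-W,t-W/2]$,

$$\nu\le C\big(\operatorname{Var}(\mathcal E\mid D)+\operatorname{Var}(\langle X,\hat x_\tau\rangle\mid D)+\|\Sigma\|\,\|\hat x_t-\hat x_\tau\|^2\big).$$

The estimators $k^{-1}\sum_jy_j^2$ and $\langle\hat x_\tau,Z_t-Z_\tau\rangle/(t-\tau)$ show that the two variances have mean squares at most $C/k^2$ and $C/W^2$. The last term, averaged over $\tau$, is at most $2\Omega\|\Sigma\|$. So $[\nu^2]\le C/k_0+CK/W^2+o(1)=o(1)$.

Using (11) for the tail of the series, we conclude that $[R^2]=o(1)$. By Cauchy–Schwarz, the errors in Lemma 4 sum to $o(1+[\|\gamma\|^2])$. Now subtract (i) from (ii) at $(k,t_{k+1})$. The $\Gamma$ terms cancel up to $o(\eta^2)$, and the sum telescopes:

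$$\frac1{|\mathcal K|}\int_{\mathcal K}\big(J^\delta(k_1,t_{k_1})-J^\delta(k_0,t_{k_0})\big)d\kappa=\Big[\frac{\gamma^T\nabla^2\varphi(\pi)\gamma}{4V^2}\Big]+o\big(1+[\|\gamma\|^2]\big). \tag{21}$$

**Proof of (16).** Take $\delta=0$. By strong convexity, the right side of (21) is at least $-o(1)$. By (14), $J(K_2,0)\ge J(k_1,t_{k_1})-o(1)$. Also $J(k_0,t_{k_0})\ge J(0,\bar t(\kappa)-k_0)$. Since $J(0,\cdot)$ is bounded and monotone, removing the shift $k_0$ changes the average over $\mathcal K$ by $O(k_0/K)$. Now use (18).

**Proof of (17).** When $\delta=0$, Lemma 4(ii) bounds the gain from one projection along a line by some sequence $\zeta_K\to0$. Choose $k_0\to\infty$ with $k_0\zeta_K\to0$, and then set $\delta=k_0^{-1/4}$. Added noise cannot help, so

$$J^\delta(k_0,t_{k_0})\le J(k_0,t_{k_0})\le J(0,\bar t(\kappa))+o(1). \tag{22}$$

Condition on $\theta$ and $D_{k+2,t}$, and integrate by parts in $\Xi$. This shows that

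$$\frac2\delta\,\frac{f'(\Xi)}{f(\Xi)}+\sum_{j\le k+2}\frac{w_j^2-1}{\sigma^2+\delta\Xi}$$

has conditional mean zero. It is therefore uncorrelated with $e_L$ given $D_{k+2,t}$. Define $c_j$ as in Lemma 4(iii) for every $j\le k+2$. Since $f$ has finite Fisher information, $\mathbb E\|\sum_jc_j\|^2\le C/\delta^2$.

The projections are exchangeable, so $\mathbb E\langle c_{k+1},c_{k+2}\rangle\le C/(k\delta)^2$. Lemma 4(iii) now gives

$$[\|\gamma\|^2]\le\frac C{k_0\delta^2}+o\big(1+[\|\gamma\|^2]\big).$$

Hence $[\|\gamma\|^2]=o(1)$, and the right side of (21) is $o(1)$. Together with (18), (22) and $J^\delta(K_1,0)\le J^\delta(K_1,t_{K_1})$, this proves (17). ∎

### Step 6. General priors

We partition the prior into cells to which Lemma 5 applies, and show that the observer can identify the cell. Write $J_{\rm dir}$ for the value of (4). Fix a small $\varepsilon>0$. For $k,k'\ge K/2$,

$$T(\theta^\varepsilon,k')\le T(\theta,k)\qquad\text{whenever } k'-k\le\varepsilon K/(20\rho). \tag{23}$$

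This holds because the difference of the two objectives in (2) is strictly increasing for $t\ge K/(10\rho)$.

Given $[K_1,K_2]$, take $O(1/\omega)$ integers $k$ in it, spaced at most $\omega K$ apart. Round each $G(\theta,k)$ on an independently and uniformly shifted grid of mesh $\omega K$. Call the result the *signature* of $\theta$. The shifts are known to all observers. Estimates of these values of $G$ with error $O(\Delta)$ recover the signature with probability $1-O(\Delta/(\omega^2K))=1-o(1)$.

Similarly, $\hat T$ can be realized by rounding $T$ down on a uniformly shifted grid of mesh $\Delta$. Given the shifts, the signature and $\hat T$ take $K^{o(1)}$ values. So at a cost of $o(1)$ we may discard irregular parameters, and then cells of probability below $1/K$.

**Achievability.** Let $K_2=K$ and $K_1=\lceil K-\varepsilon K/(20\rho)\rceil$. Let $\mathcal S$ consist of the signature of $\theta$ and the blurred time $\hat T^\varepsilon$ of $\theta^\varepsilon$.

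We claim that the projections determine $\mathcal S$ with probability $1-o(1)$. The observable quantity

$$-\log p(y_1,\dots,y_k\mid A)-\tfrac k2\log(2\pi e)$$

equals $H(k,0)+\frac12\sum_{j\le k}(w_j^2-1)$. By Lemma 3, it yields $G(\theta,k)$ within $O(K^{31/32})$, simultaneously for all integers $k\in[K/2,K]$, with high probability. Adding noise of power $\varepsilon$ to the data yields $G(\theta^\varepsilon,k)$ in the same way.

Take $h=\lceil K^{63/64}\rceil$. By (15) and (23), we can compute a number that lies, up to $O(h)$, between $T(\theta^{\varepsilon+20\rho h/K},K)$ and $T(\theta^\varepsilon,K)$. These two are ordered, and by (A2) their means differ by $O(h)=o(\Delta)$. So $\hat T^\varepsilon$ is recovered as well, which proves the claim.

On each cell of $\mathcal S$, (23) gives $\hat T^\varepsilon\le\sup T(\theta,K_1)$. By (16), the projections together with $\mathcal S$ have at least the value of $(\hat T^\varepsilon,Z_{\hat T^\varepsilon})$, less $o(1)$. Applying (A2),

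$$J(K,0)\ge J_{\rm dir}-C_1\varepsilon-o(1), \tag{24}$$

where $C_1$ does not depend on $\varepsilon$.

**Converse.** Let $K_1=K+1$ and $K_2=\lfloor K+\varepsilon K/(20\rho)\rfloor$. Now let $\mathcal S$ be the signature of $\theta^\varepsilon$.

We claim that (4) determines $\mathcal S$ with probability $1-o(1)$. By sampling a Brownian bridge, the observer has $Z_t$ for all $t\le\hat T$. The observer can thus compute

$$\Lambda_t=\log\int e^{\langle x,Z_t\rangle-t\|x\|^2/2}\,dP_X(x).$$

We have $H(0,t)=\mathcal Et/2+\langle X,B_t\rangle-\Lambda_t$. By Lemma 1, with high probability,

$$g(\theta,t)=\mathcal Et/2-\Lambda_t+O(K^{3/4})$$

at all integers $t\le\hat T$ and at $t=\hat T,\ \hat T-\Delta$.

Write $T=T(\theta,K)$. For $|z|\le T/2$, minimality gives $g(\theta,T+z)-g(\theta,T)\ge Kz/(2T)-Cz^2/K$. Regularity gives the matching upper bound up to $O(K^{3/4})$. It follows that

$$\mathcal E=\frac K{\hat T}+\frac2\Delta\big(\Lambda_{\hat T}-\Lambda_{\hat T-\Delta}\big)+O(\Delta/K).$$

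So the observer knows $g(\theta,\cdot)$ on $[0,T]$ within $O(\Delta)$. By (23), the minimum defining $G(\theta^\varepsilon,k)$ is attained in that interval for every $k\in[K_1,K_2]$. Minimizing over $t\le\hat T$ therefore gives $G(\theta^\varepsilon,k)$ within $O(\Delta)$, which proves the claim.

On each cell of $\mathcal S$, (23) gives $\inf T(\theta^\varepsilon,K_2)-\Delta\le\hat T$. By (17), $K+1$ projections with noise power $\sigma^2+\varepsilon+\delta\Xi$ have value at most $J_{\rm dir}+o(1)$, even when $\mathcal S$ is revealed. Applying (A2),

$$J(K+1,0)\le J_{\rm dir}+C_1\varepsilon+o(1). \tag{25}$$

Since $\varepsilon$ is arbitrary, (24) and (25) show that both $J(K,0)$ and $J(K+1,0)$ equal $J_{\rm dir}+o(1)$.

### Step 7. A fixed matrix

Let $J_A$ be the value of (1) given $A$, so that $\mathbb EJ_A=J(K,0)$. It remains to show that $\operatorname{Var}J_A\to0$. Differentiate $\int p(y)\varphi(\pi(y))\,dy$ and integrate by parts in $y$. This gives

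$$\nabla_AJ_A=\mathbb E\big[(\nabla_y\pi)^T\nabla^2\varphi(\pi)\,\Gamma\mid A\big].$$

The same computation with the heat equation shows that adding noise power decreases $J_A$ at the rate

$$\tfrac12\,\mathbb E\big[\operatorname{tr}\big((\nabla_y\pi)^T\nabla^2\varphi(\pi)\nabla_y\pi\big)\mid A\big].$$

By (A2), this rate is bounded for every $A$. Hence $\mathbb E[\|\nabla_y\pi\|^2\mid A]\le C$, and so $\|\nabla_AJ_A\|^2\le C\,\mathbb E[\|\Gamma\|^2\mid A]$. The Gaussian Poincaré inequality, (13) and Step 6 now give

$$\operatorname{Var}J_A\le C\,\mathbb E\|\Gamma\|^2\le C\big(J(K+1,0)-J(K,0)\big)=o(1).$$

Thus $\mathbb E|J_A-J_{\rm dir}|\to0$ uniformly in $N$ and the prior, which proves Theorem 1. ∎
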